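# Causal inference for continuous-time processes when both treatment and covariates are observed only at discrete times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many cohort studies, treatment and its time-dependent confounders change continuously but are recorded only at scheduled visits. Existing methods for such data rely on a record of cumulative treatment and a deterministic model for its effect, or on a parametric model for the whole process. We show that identification needs neither when the covariates follow a diffusion. The drift, the noise, the treatment switching rates and the rates of death and dropout may all be unknown functions of time and of the current covariates. Under a restriction on these functions outside a bounded set and a geometric condition on the noise, the data from two consecutive visits determine all of them between the visits, up to a relabelling of the unobserved covariate values. The effect of every treatment schedule is therefore identified, in any covariate dimension. We give counterexamples when two of the assumptions are removed, and obtain root-$n$ estimators in finite-dimensional working models.

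## 1. Introduction and motivation

A subject is examined twice. In between, her health changes, treatment is started and stopped in response, and the treatment acts back on her health. None of this is recorded. We ask whether a study of many such subjects can reveal what would have happened under a treatment schedule of our choosing. For a large nonparametric class of nonstationary Markov processes, we prove that it can.

### 1.1. Review of causal inference from discretely observed processes

The methods of Robins (1986) adjust for time-dependent confounders that are measured whenever treatment can change. Their continuous-time counterparts use the complete covariate path [Lok (2008), Sun and Crawford (2022), Ryalen, Stensrud and Røysland (2026)].

Zhang, Joffe and Small (2011) considered covariates that are measured only at visits. They worked with the rank-preserving model

$$Y_t=Y^0_t+\Psi\int_0^tA_s\,ds,\tag{1}$$

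where $A$ is the treatment, $Y$ the outcome and $Y^0$ the outcome without treatment. They showed that sequential randomization in continuous time and a Markov condition together justify g-estimation at the visits. For certain non-Markov processes they used a method that also conditions on future values of $Y^0$.

Both methods compute $Y^0$ at the visits by subtracting the hypothesized effect. Their concluding section leaves four cases open: effects modified by a time-varying covariate, effects that are not deterministic, treatment observed only at the visits, and censored follow-up. Zhang and Small (2012) later analyzed discretely observed treatment by fitting a parametric nonstationary Markov model. Here we treat the four cases together and ask what is identified nonparametrically.

### 1.2. Examples

The two examples of Zhang, Joffe and Small (2011) show why these cases matter.

**Example 1** (Diarrhea and growth). Episodes between household visits are reported from memory, so an investigator may trust only the child's status on the day of the visit. The harm done by an episode may depend on the child's weight when it begins.

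**Example 2** (AZT and CD4 counts). Therapy is changed in response to laboratory values that the study never sees. The same unseen values predict death and withdrawal.

### 1.3. A model data generating process

Put the visits at times $0$ and $1$. The covariates $L_t\in\mathbb R^d$, $d\ge1$, have the outcome $Y_t$ as their first coordinate. The treatment $A_t$ has finitely many levels.

**(a1)** For a standard Brownian motion $W$,
$$dL_t=b_{A_t}(t,L_t)\,dt+\Sigma(t,L_t)^{1/2}\,dW_t.\tag{2}$$

**(a2)** Treatment switches from level $a$ to level $c$ with intensity $\lambda_{ac}(t,L_t)$. A subject at level $a$ leaves the study with intensity $\mu_{aj}(t,L_t)$ for each of finitely many causes $j$, such as death or dropout. These events are driven by Poisson random measures. The measures, $W$ and $(L_0,A_0)$ are independent.

**(a3)** We observe $(L_0,A_0)$. If the exit time $T$ exceeds $1$, we observe $(L_1,A_1)$. Otherwise we observe only $T$ and the cause of exit.

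**(a4)** An intervention replaces the switching mechanism and may remove some causes of exit. It leaves (2) and the remaining exit intensities unchanged.

We call $(\Sigma,b,\lambda,\mu)$ a *mechanism*. The untreated covariate path is a function of $(L_0,W)$, so (a2) gives sequential randomization in continuous time. The effect of treatment enters through $b_a-b_c$, which may vary with time and with every covariate. Model (1) results when $b_1-b_0=\Psi e_1$ and neither $b_0$ nor $\Sigma$ depends on the outcome.

### 1.4. Difficulties, and related work on inverse problems

There are three reasons to expect identification to fail. First, the transition law between two visits has no time argument, whereas the mechanism does. With finitely many covariate values that law is a single matrix, which cannot determine rate functions and need not even determine constant rates [Singer and Spilerman (1976)]. Second, a change in the drift under treatment can be imitated by a change in who is treated and who leaves. Third, dropout depends on values that are never observed.

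The closest mathematical result that we know is due to Alberola, Aroua and Caro (2026), following Caro and Ruiz (2024). They show that the initial-to-final map of a single heat equation determines a super-exponentially decaying, time-dependent potential when $d\ge2$. In our terms, there is one treatment level, no drift, known noise and an unknown exit rate. Caro and Kian (2018), Bhardwaj and Kumar (2026) and Liu and Purohit (2026) recover time-dependent convection terms and scalar or matrix potentials. They assume a known second-order part and boundary measurements throughout the time interval.

Our problem is a coupled system with a different unknown drift in each equation, an unknown anisotropic and time-dependent second-order part, and no intermediate measurement of the state. We also cover $d=1$. On the other hand, we restrict the coefficients outside a bounded set instead of assuming decay.

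Section 2 states the identification results and Section 3 gives counterexamples. Section 4 treats estimation, and Section 5 concludes. The main proofs are in the appendices.

## 2. Identification from two visits

### 2.1. Assumptions

Define the matrix $Q(t,x)$ by $Q_{ac}=\lambda_{ac}$ for $c\ne a$ and $Q_{aa}=-\sum_{c\ne a}\lambda_{ac}-\sum_j\mu_{aj}$. Let $B$ be a closed ball centered at the origin, of any radius.

**(R1)** The coefficients are smooth on $[0,1]\times\mathbb R^d$, and $\Sigma$ is positive definite. The law of $(L_0,A_0)$ has full support.

**(R2)** Outside a compact subset of the interior of $B$, and for all $t$,
$$\Sigma=\Sigma^\circ,\qquad b_a=Fx+\beta_a,\qquad Q=Q^\circ,\qquad\mu=\mu^\circ,$$
for unknown constants $\Sigma^\circ,F,\beta_a,Q^\circ,\mu^\circ$. The eigenvalues of $F$ and $Q^\circ$ have imaginary parts in $(-\pi,\pi)$.

**(R3)** For each $t$, the Riemannian metric $g_t=\Sigma(t,\cdot)^{-1}$ is *simple* on $B$: any two points are joined by a unique geodesic in $B$, depending smoothly on its endpoints. If $d\ge3$, it also has no focal points: the length of a nonzero normal Jacobi field that starts at zero has positive derivative thereafter.

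We call the constants in (R2) the *tail*. Inside $B$, the drifts and rates are unrestricted in form and size. The eigenvalue condition is the usual one that excludes aliasing [Phillips (1973)]. It concerns only the tail, and it is automatic for $Q^\circ$ when treatment is binary.

Condition (R3) always holds when $d=1$. In any dimension it holds when $\Sigma$ is constant or sufficiently close to a constant in $C^2$. For constant $\Sigma$ it holds on every ball, so $B$ need not be known.

### 2.2. The main result

One ambiguity is unavoidable: the data cannot tell us on what scale the covariates were expressed while nobody was measuring them.

**Definition 1.** Let $\Phi_t$, $0\le t\le1$, be a smooth family of diffeomorphisms of $\mathbb R^d$. Suppose that $\Phi_0=\Phi_1=\mathrm{id}$ and that all $\Phi_t$ equal the identity outside a compact subset of the interior of $B$. The mechanism of $(\Phi_t(L_t),A_t)$, given by Itô's formula, is a *relabelling* of the mechanism of $(L_t,A_t)$.

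**Theorem 2.** *Two mechanisms that satisfy (R1)–(R3), with the same $B$ and the same initial law, give the same distribution of the observed data if and only if one is a relabelling of the other. If moreover their noise matrices are equal, or neither depends on $t$, then the two mechanisms are equal.*

*Proof.* See Appendices A–E. ∎

**Corollary 3.** *Assume (R1)–(R3). Consider an intervention that assigns a treatment path as a function of $(L_0,A_0)$ and external randomization, and removes any chosen causes of exit. The resulting distribution of the data in (a3) is identified.*

*In the model where $\Sigma$ does not depend on $t$, the law of the entire counterfactual path is identified. This includes regimes that respond continuously to the covariates, whenever the controlled equation is well posed.*

*Proof.* For any assigned treatment path, Itô's formula shows that $\Phi_t(L_t)$ follows the relabelled version of (2), with the same exit intensities. It equals $L_t$ at both visits. This proves the first statement. In the second, the mechanism itself is identified. ∎

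Some consequences deserve mention.

- The treatment path is never observed. Nevertheless the effects of, say, early and late treatment within the interval are separately identified.
- Dropout may be nonignorable. No instrument for dropout is used.
- No lower bound on the switching rates is needed. Full support at the first visit takes the place of positivity.
- With more than two visits, full support persists from visit to visit, and the theorem applies to each interval.

The linear form of the tail is not essential. An arbitrary bounded tail can be used if it is specified.

**Theorem 4.** *Theorem 2 remains true if (R2) is replaced by the following condition. All coefficients and their derivatives are bounded, and outside a compact subset of the interior of $B$ the two mechanisms agree and $\Sigma$ is constant.*

*Proof.* See Appendix E. ∎

### 2.3. Why two visits contain information about the times between them

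The following explanation is informal. Take Brownian noise, and consider subjects whose two measurements lie far apart on opposite sides of $B$. Such a subject has travelled almost in a straight line and has crossed $B$ quickly. The endpoints determine both where and when the crossing took place.

The frequency of these subjects therefore reflects integrals of the coefficients along a line at a single instant. Those with $A_0=A_1$ give information on the drift, and those with $A_0\ne A_1$ on the switching rates. Recovering a function from line integrals is a problem of tomography.

Tomography leaves undetermined a Doob transformation,
$$b_a\mapsto b_a+\Sigma\nabla\log h_a,\qquad\lambda_{ac}\mapsto\lambda_{ac}\,h_c/h_a,\tag{3}$$
which trades a treatment effect against selection into treatment. The last step of the proof excludes (3), using the fact that every subject either attends the second visit or leaves at a recorded time.

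## 3. Two assumptions that cannot be dropped

**Proposition 5.** (i) *If the fact of exit is recorded but its time is not, then mechanisms satisfying (R1)–(R3) with positive, zero and negative treatment effects can give the same observed distribution.*

(ii) *With no restriction on the tail, the effect of a treatment schedule need not be identified, even with known noise, bounded coefficients and no exits.*

*Proof.* Let treatment be binary and $\Sigma=\mathrm{Id}$.

(i) Take $b_0=b_1=0$, $\lambda_{01}=\lambda_{10}=1$ and a dropout rate of $1$. Let $P$ be the operator (5) of this mechanism. For $\phi\in C_c^\infty((0,1)\times\mathbb R^d)$, put $h=(1,e^{\varepsilon\phi})$ and $H=\operatorname{diag}(h)$.

For small $|\varepsilon|$, the operator $H^{-1}PH$ belongs to a mechanism. Its drifts and switching rates are given by (3), and its dropout rates are $-H^{-1}Ph=1+O(\varepsilon)$. Since $H=\mathrm{Id}$ at both visits, the transition law between the visits is unchanged.

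With dropout prevented, the mean effect on $Y_1$ of always treating versus never treating is
$$\varepsilon\iint p_t\,\partial_1\phi\,dx\,dt+o(\varepsilon),$$
where $p_t$ is the density of $L_0+W_t$. Choose $\phi=-\chi\,\partial_1p_t$ for a cutoff $\chi\ge0$. The integral becomes $\iint\chi(\partial_1p_t)^2$, which is positive for suitable $\chi$. The effect then has the sign of $\varepsilon$.

(ii) Let $\kappa>0$ be smooth with $\int_0^1\kappa=1$. Take $b_a=a\kappa(t)e_1$ and $\lambda_{01}=\lambda_{10}=\kappa(t)$. By a change of clock, the law of $(\int_0^1A_t\kappa(t)\,dt,A_1)$ given $A_0$ does not depend on $\kappa$. Neither, therefore, does the observed distribution. The effect of treating on $[0,1/2]$ is $\int_0^{1/2}\kappa$, which can be any number in $(0,1)$. ∎

## 4. Estimation in working models

In practice one would expand the drifts and log rates in a finite basis. The next result shows that every such expansion can be estimated at the usual rate, however finely it resolves time.

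Let $d\ge2$. Fix a mechanism $(\Sigma,b^0,\lambda^0)$ satisfying (R1)–(R3), with positive switching rates and no exits. Put
$$b_a=b_a^0+\sum_{l=1}^q\vartheta_lb_a^l,\qquad\lambda_{ac}=\lambda^0_{ac}\exp\Bigl(\sum_{l=1}^q\vartheta_l\ell^l_{ac}\Bigr).$$
The pairs $(b^l,\ell^l)$ are smooth, linearly independent functions of $(t,x)$ that vanish outside a compact subset of the interior of $B$. The true value $\vartheta_0$ is interior to a compact convex set $\Theta$.

For $n$ independent subjects, write $Z_{it}=(L_{it},A_{it})$. Given test functions $f_k,f_k'$, define
$$\hat M_k(\vartheta)=\frac1n\sum_{i=1}^nf_k'(Z_{i0})\bigl\{f_k(Z_{i1})-E_\vartheta[f_k(Z_{i1})\mid Z_{i0}]\bigr\}.\tag{4}$$

**Theorem 6.** *There are finitely many smooth, compactly supported test functions, not depending on $\vartheta_0$, for which a minimizer $\hat\vartheta$ of $\sum_k\hat M_k(\vartheta)^2$ over $\Theta$ is consistent and $\sqrt n(\hat\vartheta-\vartheta_0)$ is asymptotically normal with mean zero.*

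*Proof.* See Appendix F. ∎

## 5. Conclusion

For covariates that follow a diffusion, we have determined exactly what two visits reveal about the process between them. Under (R1)–(R3), they reveal everything except a relabelling that changes no causal effect of a treatment schedule at the visits. Rank preservation, stationarity, a treatment record and ignorable dropout are all unnecessary.

The result has limits. The recorded variables must form a Markov state, so it complements the results of Zhang, Joffe and Small (2011) rather than containing them. The noise must be nondegenerate and unaffected by treatment. Some restriction on the tail is necessary, but (R2) is surely not the weakest one.

Finally, the proof draws on subjects with unusually large changes between visits. We prove no nonparametric rate and expect such rates to be slow. The variance in Theorem 6 may grow quickly with the size of the basis.

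## Appendix A: From the visits to the times between them

Throughout Appendices A–E, two mechanisms satisfy (R1)–(R3) and give the same observed distribution. Objects belonging to the second carry a tilde.

For functions $u=(u_a)$ indexed by treatment level, put
$$(Pu)_a=\partial_tu_a+\tfrac12\operatorname{tr}(\Sigma\nabla^2u_a)+b_a\cdot\nabla u_a+(Qu)_a,\tag{5}$$
$$[U(s,t)f]_a(x)=E[f_{A_t}(L_t);\,T>t\mid L_s=x,A_s=a,T>s].$$
Write $\langle\cdot,\cdot\rangle$ for the spatial $L^2$ pairing, a star for the adjoint, $\mathbf 1$ for the vector of ones and $\mu_j=(\mu_{aj})_a$.

For Schwartz $f$, the functions $u=U(\cdot,1)f$ and $v=U(0,\cdot)^*f$ solve $Pu=0$ and $P^*v=0$. We call them *global solutions*.

The substitution $x=e^{tF}y$ turns (5) into a uniformly parabolic system with a scalar principal part, whose coefficients and their derivatives are bounded. Hence the terminal value problem for $P$ and the initial value problem for $P^*$ are well posed in the Schwartz class. Backward uniqueness also holds for such systems: $U(s,t)$ is injective on $L^2$ [Lions and Malgrange (1960)]. Equivalently, $U(s,t)^*$ has dense range.

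The conditional density of exit at time $t$ from cause $j$ is $U(0,t)\mu_j(t)$. By full support and continuity, equality of the observed distributions means
$$U(0,1)=\tilde U(0,1),\qquad U(0,t)\mu_j(t)=\tilde U(0,t)\tilde\mu_j(t)\quad\text{for all }t,j.\tag{6}$$

**Lemma 7.** *The two mechanisms have the same tail.*

*Proof.* Start at $(x,a)$. Because $b_c-Fx$ and $\Sigma$ are bounded, $\sup_t|L_t-e^{tF}x|$ is tight uniformly in $x$. The probability of $T>1$ is bounded below. On that event both $L_1-e^Fx$ and $L_1-e^{\tilde F}x$ are tight, so $e^F=e^{\tilde F}$. The exponential is injective on matrices with spectrum in $|\operatorname{Im}z|<\pi$, so $F=\tilde F$.

As $|x|\to\infty$, the path avoids $B$ with probability tending to one. The treatment and exit process therefore converges in law to the chain with rates $Q^\circ,\mu^\circ$. Its transition matrix $e^{Q^\circ}$ determines $Q^\circ$, and its exit densities at time zero determine $\mu^\circ$.

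Jointly with this convergence, on $T>1$, $L_1-e^Fx$ converges to the independent sum of
$$S=\int_0^1e^{(1-s)F}\beta_{A_s}\,ds\quad\text{and}\quad N(0,\Gamma),\qquad\Gamma=\int_0^1e^{sF}\Sigma^\circ e^{sF^\top}ds.$$
Since $S$ is bounded, the quadratic growth of the log moment generating function determines $\Gamma$. The linear map $\Sigma^\circ\mapsto\Gamma$ has eigenvalues $\int_0^1e^{s(z+z')}ds$, with $z,z'$ eigenvalues of $F$. These are nonzero, so $\Sigma^\circ$ is determined.

Deconvolution now gives the law of $S$ on $\{A_0=A_1=a,\,T>1\}$. It has an atom at $(\int_0^1e^{sF}ds)\beta_a$, and it has no other atom. Indeed, given the sequence of levels visited, the switching times have a density, and $S$ is a nonconstant analytic function of them unless every level $c$ visited has $\beta_c=\beta_a$. The matrix $\int_0^1e^{sF}ds$ is invertible, so $\beta_a$ is determined. ∎

Choose a closed ball $K$ and an open ball $\Omega$, concentric with $B$, such that $K\subset\Omega$, $\bar\Omega\subset\operatorname{int}B$, and both mechanisms equal their common tail outside $K$. A *local solution* is a smooth solution on $[0,1]\times\bar\Omega$.

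The next lemma is a version, for linear drift, of the exterior backward uniqueness of Escauriaza, Seregin and Šverák (2003).

**Lemma 8.** *Let $w$ be a smooth function of $t\in[0,1]$ with values in the Schwartz space, with $w(0)=w(1)=0$. If $Pw=0$ outside $K$, or $P^*w=0$ outside $K$, then $w=0$ outside $K$.*

*Proof.* We treat $P$. After time reversal, the tail of $P^*$ has the same form, and no signs of the entries of $Q^\circ$ are used below.

Let $\hat w(t,\xi)$ be the Fourier transform of $y\mapsto w(t,e^{tF}y)$. Applying the tail operator to $w$ gives a function supported in $K$. Therefore
$$\partial_t\hat w=\{\tfrac12\xi^\top S_t\xi+M(t,\xi)\}\hat w+\hat G.$$
Here $S_t=e^{-tF}\Sigma^\circ e^{-tF^\top}$, the matrix $M$ is affine in $\xi$, and $\hat G$ is entire in $\xi$ with $|\hat G|\le Ce^{C|\xi|}$.

The propagator of this ordinary differential equation is
$$\mathcal E(t,s,\xi)=\exp\Bigl(\tfrac12\int_s^t\xi^\top S_r\xi\,dr\Bigr)Z(t,s,\xi),$$
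where $Z$ is entire in $\xi$ and $\|Z\|\le Ce^{C|\xi|}$. Since $w$ vanishes at both ends,
$$\hat w(t,\xi)=\int_0^t\mathcal E(t,s,\xi)\hat G(s,\xi)\,ds=-\int_t^1\mathcal E(t,s,\xi)\hat G(s,\xi)\,ds.$$
Both integrals are entire, so they agree on $\mathbb C^d$.

Let $\xi=z\theta$, with $z\in\mathbb C$ and $\theta$ a real unit vector. Use the first integral if $\operatorname{Re}z^2\le0$ and the second otherwise. In either case the scalar exponential has modulus at most one, so
$$|\hat w(t,z\theta)|\le Ce^{C|z|}.$$

Let $p_k$ be the homogeneous part of degree $k$ of $\hat w(t,\cdot)$. Cauchy's estimate gives $|p_k(\theta)|\le C(eC/k)^k$. By polarization, $|p_k(\xi)|\le(2e|\xi|)^k\sup_\theta|p_k(\theta)|$ for complex $\xi$. Thus $\hat w(t,\cdot)$ has exponential type on $\mathbb C^d$, uniformly in $t$. It is square integrable on $\mathbb R^d$, so the Paley–Wiener theorem shows that $w$ has compact support.

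Suppose $w(t_0,x_0)\ne0$ with $x_0\notin K$. Then $0<t_0<1$. For large $m$, the maximum of $|x|-m(t-t_0)^2$ on the support of $w$ is attained at a point with $0<t<1$ and $x\notin K$. Near that point, $w$ solves a system with analytic coefficients and vanishes on one side of the level surface. The surface is noncharacteristic, because its normal has a nonzero spatial component. By Holmgren's theorem $w$ vanishes near the point, a contradiction. ∎

**Lemma 9.** *Put $D=\tilde P-P$.*

(i) *Let $G$ be smooth and supported in $[0,1]\times K$. If $\int_0^1\langle v,G\rangle\,dt=0$ for all global solutions of $P^*v=0$, then $G=Pw$ for a smooth $w$ that vanishes outside $K$ and at $t=0,1$. In particular, $G$ is orthogonal to all local solutions of $P^*v=0$. The same holds with $P$ and $P^*$ exchanged, and for $\tilde P$.*

(ii) *For all local solutions of $Pu=0$ and $\tilde P^*\tilde v=0$,*
$$\int_0^1\langle\tilde v,Du\rangle\,dt=0.\tag{7}$$
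*Each such $u$ has a companion: a local solution of $\tilde P\tilde u=0$ that equals $u$ outside $K$ and at $t=0,1$.*

(iii) *Let $f\in C_c^\infty$. Suppose that $x\notin K$ or $s=0$, and also that $\operatorname{supp}f$ is disjoint from $\bar\Omega$ or $t=1$. Then $U(s,t)f(x)=\tilde U(s,t)f(x)$.*

*Proof.* (i) Solve $Pw=G$ with $w(1)=0$. Integration by parts gives $\langle v(0),w(0)\rangle=0$ for every global $v$, so $w(0)=0$. Apply Lemma 8. A second integration by parts gives orthogonality to local solutions.

(ii) For $u=U(\cdot,1)f$ and $\tilde v=\tilde U(0,\cdot)^*f'$,
$$\int_0^1\langle\tilde v,Du\rangle\,dt=\int_0^1\langle\tilde v,\tilde Pu\rangle\,dt=\langle f',\{\tilde U(0,1)-U(0,1)\}f\rangle=0.$$
The operator $D$ involves only spatial derivatives, and its coefficients are supported in $K$. Part (i) applied to $D^*\tilde v$ extends the identity to local $u$. For such $u$, part (i) applied to $Du$ extends it to local $\tilde v$ and gives $Du=\tilde Pw$. Take $\tilde u=u-w$.

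(iii) Let $u=U(\cdot,t)f$. If $t<1$, extend it by zero after time $t$. All its derivatives vanish on $\{t\}\times\bar\Omega$ in that case, so $u$ is a local solution. The function $w$ from (ii) vanishes on $[t,1]$ by uniqueness for the terminal value problem. Hence $u-w=\tilde U(\cdot,t)f$ on $[0,t]$. Finally, $w$ vanishes outside $K$ and at time zero. ∎

## Appendix B: Identification of the noise

We use three known theorems about metrics satisfying (R3). The boundary of $B$ is strictly convex, because the metrics are constant near it. Below, $\gamma$ ranges over unit-speed geodesics joining boundary points, and all functions and forms are smooth.

**(T1)** If two such metrics give the same distances between boundary points, they are related by an isometry of $B$ that fixes $\partial B$ pointwise.

**(T2)** If a 1-form $\omega$ has $\int_\gamma\omega=0$ for all $\gamma$, then $\omega=d\phi$ with $\phi=0$ on $\partial B$.

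**(T3)** Let $d\ge2$ and let $\eta$ be a 1-form. If a function $q$ satisfies $\int q(\gamma(s))\exp\{\int_0^s\eta(\dot\gamma)\}\,ds=0$ for all $\gamma$, then $q=0$.

For $d=1$, (T1) and (T2) are elementary. For $d=2$, (T1) is due to Pestov and Uhlmann (2005), and (T2) and (T3) are cases of Theorem 1.2 of Paternain and Salo (2020).

For $d\ge3$, boundary distances of simple metrics determine the lens data [Michel (1981)], and simply connected manifolds with strictly convex boundary and no focal points are lens rigid [Stefanov, Uhlmann and Vasy (2021)]. This gives (T1). Statements (T2) and (T3) follow from Theorem 1.6 and Lemma 2.1 of Paternain, Salo, Uhlmann and Zhou (2019).

Let $\operatorname{dist}_s$ be the distance of $g_s$ on $\mathbb R^d$. We need the following form of the formula of Varadhan (1967).

**Lemma 10.** *Let $f\ge0$ be a nonzero scalar function in $C_c^\infty$. If $t<t'$ both tend to $s\in[0,1]$, then*
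$$(t'-t)\log[U(t,t')(f\mathbf 1)]_a(x)\to-\tfrac12\operatorname{dist}_s(x,\operatorname{supp}f)^2.$$

*Proof.* Put $\varepsilon=t'-t$ and $\ell=\operatorname{dist}_s(x,\operatorname{supp}f)$. Exits change the expectation by a factor in $[e^{-C\varepsilon},1]$, so we suppress them.

For the upper bound we may assume $\ell>0$. Fix a small $\delta>0$ and mollify $\min\{\operatorname{dist}_s(x,\cdot),\ell\}$. This gives a smooth $\varphi$, constant outside a compact set, such that $\varphi\ge\varphi(x)+\ell-\delta$ on $\operatorname{supp}f$ and $\nabla\varphi^\top\Sigma\nabla\varphi\le1+\delta$ at times near $s$. The process $\varphi(L_r)$ has bounded drift. By the exponential martingale inequality,
$$\Pr(L_{t'}\in\operatorname{supp}f)\le\exp\Bigl\{-\frac{(\ell-\delta-C\varepsilon)^2}{2(1+\delta)\varepsilon}\Bigr\}.$$
Let $\varepsilon\to0$ and then $\delta\to0$.

For the lower bound, take $y$ with $f(y)>0$ and a minimizing $g_s$-geodesic $\gamma:[0,1]\to\mathbb R^d$ from $x$ to $y$. Use Girsanov's theorem to add the drift $\varepsilon^{-1}\dot\gamma((r-t)/\varepsilon)$ at time $r$.

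Under the new measure $\Pr'$, the path follows $\gamma$ uniformly in probability. So the event $\mathcal V=\{f(L_{t'})>f(y)/2\}$ has $\Pr'(\mathcal V)\to1$, and the relative entropy of $\Pr'$ with respect to $\Pr$ is
$$\mathcal H=\varepsilon^{-1}\{\tfrac12\operatorname{dist}_s(x,y)^2+o(1)\}.$$
The entropy inequality gives $\log\Pr(\mathcal V)\ge-(\mathcal H+\log2)/\Pr'(\mathcal V)$. Optimize over $y$. ∎

**Lemma 11.** *After a relabelling of the second mechanism, $\tilde\Sigma=\Sigma$.*

*Proof.* Combine Lemmas 9(iii) and 10, and shrink the support of $f$ to a point. We obtain
$$\operatorname{dist}_s(x,y)=\widetilde{\operatorname{dist}}_s(x,y)\tag{8}$$
for $x,y\in\partial B$ and all $s$. When $s=0$ or $1$, we obtain (8) for $x\in\partial B$ and every $y$.

Distances between points of $B$ are attained inside $B$, because projection onto $B$ in the constant tail metric does not lengthen the exterior parts of a curve. Thus (T1) gives isometries $\Phi_s:(B,g_s)\to(B,\tilde g_s)$ fixing $\partial B$.

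The two metrics agree at the boundary, so the differential of $\Phi_s$ is the identity there. Every point of $B\setminus K$ is reached from the boundary by a radial segment outside $K$, which is a geodesic of both metrics. Hence $\Phi_s=\mathrm{id}$ on $B\setminus K$, and we extend it by the identity.

For a fixed $p\in\operatorname{int}B\setminus K$,
$$\Phi_s=\widetilde{\exp}{}^{\,s}_p\circ(\exp_p^s)^{-1}.\tag{9}$$
By simplicity and the implicit function theorem, this is jointly smooth in $s$ and the spatial variable.

Let $s\in\{0,1\}$. By (8), $y$ and $\Phi_s(y)$ have the same $\tilde g_s$-distance from every boundary point. If they were distinct, we could extend the geodesic joining them to a boundary point. Geodesics of a simple metric minimize length, so their distances from that point would differ. Hence $\Phi_0=\Phi_1=\mathrm{id}$. Relabel the second mechanism by $\Phi_t^{-1}$. ∎

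This relabelling preserves the observed distribution and the coefficients outside $K$. From now on, $\tilde\Sigma=\Sigma$.

## Appendix C: Identification of the drifts and rates up to a Doob transformation

We insert exponentially growing solutions into (7). This method goes back to Sylvester and Uhlmann (1987); see Caro and Kian (2018) for parabolic equations. Here the remainders can be bounded by the maximum principle, because switching rates are nonnegative.

Fix $p\in\partial B$ and let $\psi(t,x)=\operatorname{dist}_t(p,x)$. This function is smooth for $x\in\operatorname{int}B$, and $\nabla\psi^\top\Sigma\nabla\psi=1$. With $e_\rho=\exp(\rho\psi-\rho^2t/2)$, direct calculation gives
$$e_\rho^{-1}Pe_\rho=P+\rho\mathcal T,\qquad(\mathcal T\alpha)_a=\Sigma\nabla\psi\cdot\nabla\alpha_a+k_a\alpha_a,$$
where $k_a=\partial_t\psi+\frac12\operatorname{tr}(\Sigma\nabla^2\psi)+b_a\cdot\nabla\psi$.

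Use geodesic polar coordinates $x=\gamma_{t,\theta}(s)$ about $p$, with $dx=\mathcal J\,ds\,d\theta$. For $d=1$ there is a single direction $\theta$. In these coordinates $\Sigma\nabla\psi\cdot\nabla=\partial_s$, with adjoint $\alpha\mapsto-\mathcal J^{-1}\partial_s(\mathcal J\alpha)$.

Fix $0<s_0<\min_{[0,1]\times\bar\Omega}\psi$, two levels $a,c$, and smooth functions $\chi,\chi'$ of $(t,\theta)$ that vanish for $t$ near $0$ and $1$. Let $\alpha$ and $\alpha'$ have the single nonzero components
$$\alpha_c=\chi\exp\Bigl(-\int_{s_0}^sk_c\Bigr),\qquad\alpha'_a=\chi'\mathcal J^{-1}\exp\Bigl(\int_{s_0}^s\tilde k_a\Bigr).$$
Then $\mathcal T\alpha=0$, $\tilde{\mathcal T}^*\alpha'=0$, and
$$\alpha'_a\alpha_c\,dx=\chi\chi'\exp\Bigl\{\int_{s_0}^sg_t(\tilde b_a-b_c,\dot\gamma)\Bigr\}\,ds\,d\theta.\tag{10}$$

**Lemma 12.** *For large $\rho$, there are local solutions $u=e_\rho(\alpha+r)$ of $Pu=0$ and $\tilde v=e_\rho^{-1}(\alpha'+r')$ of $\tilde P^*\tilde v=0$ such that $u(1)=0$, $\tilde v(0)=0$, and*
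$$\|r\|_\infty+\|r'\|_\infty+\|\nabla r\|_{L^2}^2\le C/\rho.$$
*Of the zero-order coefficients, this requires only smoothness and nonnegative off-diagonal entries.*

*Proof.* Solve $(P+\rho\mathcal T)r=-P\alpha$ with zero data at $t=1$ and on $\partial\Omega$. The source vanishes near $t=1$, so $r$ is smooth up to the boundary. For a large fixed $\kappa$ and all large $\rho$,
$$(P+\rho\mathcal T)(e^{-\kappa\psi}\mathbf 1)\le-\rho e^{-\kappa\psi}\mathbf 1.$$
The comparison principle holds for weakly coupled parabolic systems with nonnegative off-diagonal coupling [Protter and Weinberger (1967), Chapter 3]. Applied to $C\rho^{-1}e^{-\kappa\psi}\mathbf 1\pm r$, it gives $\|r\|_\infty\le C/\rho$.

Now multiply the equation by $r$ and integrate. The first-order terms are diagonal, so integration by parts turns them into zero-order terms. The time derivative contributes $-\frac12\|r(0)\|^2$, which has the same sign as the gradient term. Hence
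$$\|\nabla r\|^2_{L^2}\le C(\rho\|r\|^2_{L^2}+\|r\|_{L^2})\le C/\rho.$$

For $r'$, use the operator $\tilde P^*+\rho\tilde{\mathcal T}^*$, zero initial and boundary data, and the barrier $e^{\kappa\psi}\mathbf 1$. ∎

Take $c=a$ and define the 1-form $\omega_a=g_t(\tilde b_a-b_a,\cdot)$, which vanishes outside $K$. We have
$$e_\rho^{-1}Du=\rho\operatorname{diag}\{\omega_a(\dot\gamma)\}(\alpha+r)+D(\alpha+r),$$
and the last term is bounded in $L^2$. Divide (7) by $\rho$ and let $\rho\to\infty$. By (10), and because $\chi,\chi'$ are arbitrary,
$$0=\int\omega_a(\dot\gamma)\exp\Bigl\{\int_{s_0}^s\omega_a(\dot\gamma)\Bigr\}ds=\exp\Bigl(\int_\gamma\omega_a\Bigr)-1.$$
This holds for every $p$ and $\theta$, and by continuity for every $t\in[0,1]$. By (T2),
$$\tilde b_a=b_a+\Sigma\nabla\phi_a.$$
The function $\phi_a$ vanishes outside $K$. It is smooth in $(t,x)$, being the integral of $\omega_a$ along the segment from a fixed boundary point to $x$.

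Put $h_a=e^{\phi_a}$, $H=\operatorname{diag}(h_a)$ and $P'=H^{-1}PH$. Then $P'$ has the same drifts as $\tilde P$, and its off-diagonal coefficients $\lambda_{ac}h_c/h_a$ are nonnegative. So
$$N=\tilde P-P'$$
is multiplication by a smooth matrix supported in $K$.

If $u'$ is a local solution for $P'$, then $Hu'$ is one for $P$. Its companion satisfies
$$\tilde P\tilde u=0,\qquad\tilde u=u'\text{ outside }K,\qquad\tilde u(t)=H(t)u'(t)\text{ for }t=0,1.\tag{11}$$

**Lemma 13.** $N=0$.

*Proof for $d\ge2$.* Take $u'$ and $\tilde v$ from Lemma 12, applied to $P'$ and $\tilde P$. Since $u'(1)=0$ and $\tilde v(0)=0$, (11) gives
$$\int_0^1\langle\tilde v,Nu'\rangle\,dt=\int_0^1\langle\tilde v,\tilde P(u'-\tilde u)\rangle\,dt=0.$$
Let $\rho\to\infty$ and use (10). For all $t$ and all geodesics,
$$\int N_{ac}(t,\gamma(s))\exp\Bigl\{\int_0^sg_t(\tilde b_a-\tilde b_c,\dot\gamma)\Bigr\}ds=0.$$
Here moving the lower limit from $s_0$ to $0$ only multiplied the integral by a nonzero factor. By (T3), $N_{ac}=0$. ∎

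## Appendix D: Proof of Lemma 13 for a single covariate

When $d=1$ there is only one line, and tomography is unavailable. We use complex exponential solutions, of the kind familiar from inverse scattering for the heat operator [Ablowitz, Bar Yaacov and Fokas (1983)], to show that every solution equals its companion.

**Step 1: Reduction.** In both $P'$ and $\tilde P$, substitute $y=\int_0^x\Sigma(t,z)^{-1/2}dz$. The operators still have the same diagonal first-order terms, and conjugating both by one positive diagonal matrix removes these terms. This leaves
$$P_i=\partial_t+\tfrac12\partial_y^2+V_i(t,y),\qquad i=1,2.$$
We must show that $V_1=V_2$.

Multiply both $V_i$ by a cutoff in $y$ that equals one near the image of $[0,1]\times\bar\Omega$. Their difference is unchanged. Let $I$ be a bounded open interval, centered at zero, that contains the support of the cutoff.

By (11), every smooth solution of $P_1u_1=0$ on $[0,1]\times\bar I$ has a companion with $P_2u_2=0$. It equals $u_1$ near $\partial I$, and $u_2(t)=H_tu_1(t)$ for $t=0,1$, where $H_t$ is $H(t)$ in the new coordinate.

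Let $U_i$ be the propagator of $P_i$. The argument for Lemma 9(iii) gives
$$U_2(t,1)H_1f=U_1(t,1)f\quad\text{outside }\bar I,$$
$$U_2(0,t)f=H_0U_1(0,t)f\quad\text{if }f\text{ is supported outside }\bar I.$$
The $V_i$ are bounded. By the Duhamel series, the kernel of $U_i(t,t')$ is therefore the heat kernel multiplied by $\mathrm{Id}+O(t'-t)$. Compare kernels, letting $t\uparrow1$ in the first identity and $t\downarrow0$ in the second. This gives $H_1=H_0=\mathrm{Id}$. In particular, $U_1(0,1)=U_2(0,1)$.

**Step 2: The companion at time $t$ depends only on $u_1(t)$.** We allow complex solutions. Let $\mathcal R_t$ be the closure in $L^2(I)\times L^2(I)$ of the linear space of pairs
$$\bigl(u_1(t),\;u_1(t)-u_2(t)\bigr).$$

For Schwartz $f$, put $v_i=U_i(0,\cdot)^*f$. By Lemma 8, applied with the heat operator as tail, $v_1=v_2$ near $\partial I$. The integral $\int_I(v_2\cdot u_2-v_1\cdot u_1)\,dy$ vanishes at time zero, and its time derivative consists of boundary terms that cancel. Hence
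$$\int_Iv_2\cdot(u_1-u_2)\,dy=\int_I(v_2-v_1)\cdot u_1\,dy\quad\text{for all }t.$$
If $(0,w)\in\mathcal R_t$, it follows that $w$ is orthogonal to every $v_2(t)$. These functions are dense, so $w=0$. Thus $\mathcal R_t$ is the graph of a linear operator $\mathcal K_t$.

**Step 3: Exponential solutions.** For $\zeta=\rho+i\xi\ne0$, let $\mathcal D_\zeta=\partial_t+\zeta\partial_y+\frac12\partial_y^2$. Fourier transformation in $t$, with frequency $\tau$, turns it into
$$\tfrac12(\partial_y-\nu_+)(\partial_y-\nu_-),\qquad\nu_\pm=-\zeta\pm z,\qquad z^2=\zeta^2-2i\tau.$$
Let $E_\nu(y)$ be $e^{\nu y}1_{y>0}$ if $\operatorname{Re}\nu\le0$, and $-e^{\nu y}1_{y<0}$ otherwise. This is a fundamental solution of $\partial_y-\nu$, bounded by one. There are two cases.

- If $|z|\ge|\zeta|/2$, use the fundamental solution $(E_{\nu_+}-E_{\nu_-})/z$. It is bounded by $4/|\zeta|$.
- If $|z|<|\zeta|/2$, then $|\rho^2-\xi^2|<|\zeta|^2/4$. Hence $\rho^2>3|\zeta|^2/8$ and $|\operatorname{Re}\nu_\pm|>|\zeta|/10$. Use $2E_{\nu_+}*E_{\nu_-}$, which is bounded by $20/|\zeta|$.

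Convolution in $y$ and Plancherel's theorem in $t$ give a right inverse $G_\zeta$ of $\mathcal D_\zeta$, with norm at most $C/|\zeta|$ on $L^2(\mathbb R\times I)$. It is also a left inverse on functions compactly supported in $\mathbb R\times I$.

Extend $V_1$ smoothly, with compact support in $\mathbb R\times I$. For large $|\zeta|$, a Neumann series solves $r_\zeta=-G_\zeta V_1(\mathrm{Id}+r_\zeta)$, with $\|r_\zeta\|_{L^2(\mathbb R\times I)}\le C/|\zeta|$. The same formula defines $r_\zeta$ for all $y$. The columns of
$$u_\zeta=e^{\zeta y-\zeta^2t/2}(\mathrm{Id}+r_\zeta)$$
solve $P_1u=0$, and they are smooth by parabolic regularity.

Write the difference between $u_\zeta$ and its companion as $e^{\zeta y-\zeta^2t/2}m_\zeta$. The matrix $m_\zeta$ vanishes near $\partial I$ and at $t=0,1$. Extended by zero, it satisfies
$$\mathcal D_\zeta m_\zeta=1_{[0,1]}(t)\{(V_2-V_1)(\mathrm{Id}+r_\zeta)-V_2m_\zeta\}.$$
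Applying $G_\zeta$ and absorbing the last term gives $\|m_\zeta\|_{L^2}\le C/|\zeta|$.

**Step 4: The operator $\mathcal K_t$ vanishes.** For $f\in L^2(I)$ and large $|\rho|$, put
$$R_{\rho,t}f(y)=\frac1{2\pi}\int e^{i\xi y}r_{\rho+i\xi}(t,y)\hat f(\xi)\,d\xi,$$
and define $M_{\rho,t}$ in the same way from $m_{\rho+i\xi}$. Their Hilbert–Schmidt norms satisfy
$$\int_0^1\bigl(\|R_{\rho,t}\|_{\rm HS}^2+\|M_{\rho,t}\|_{\rm HS}^2\bigr)dt\le C\int\frac{d\xi}{\rho^2+\xi^2}\le\frac{C'}{|\rho|}.$$
Sum this bound over $\rho=\pm n^2$. For almost every $t$, both norms tend to zero along these two sequences. Fix such a $t$.

Superpose the pairs from Step 3 over $\xi$, with coefficients $(2\pi)^{-1}e^{\zeta^2t/2}\hat f(\xi)$. Since $\mathcal R_t$ is closed,
$$\bigl(e^{\rho y}(\mathrm{Id}+R_{\rho,t})f,\;e^{\rho y}M_{\rho,t}f\bigr)\in\mathcal R_t.$$
For $\rho=\pm n^2$ and large $n$, the operator $\mathrm{Id}+R_{\rho,t}$ is invertible. Hence $\mathcal K_t$ is everywhere defined, and
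$$e^{-\rho y}\mathcal K_te^{\rho y}=M_{\rho,t}(\mathrm{Id}+R_{\rho,t})^{-1}.$$

So $\mathcal K_t$ has a square-integrable kernel. Adding the squared Hilbert–Schmidt norms for $\rho$ and $-\rho$ gives
$$2\|\mathcal K_t\|^2_{\rm HS}\le\iint|\mathcal K_t(y,y')|^2\bigl(e^{2\rho(y-y')}+e^{-2\rho(y-y')}\bigr)dy\,dy'\longrightarrow0.$$
Thus $\mathcal K_t=0$ for almost every $t$, and every solution equals its companion. In particular $(V_2-V_1)(\mathrm{Id}+r_\zeta)=0$. Letting $|\zeta|\to\infty$ gives $V_1=V_2$. ∎

## Appendix E: Proofs of Theorems 2 and 4

*Proof of Theorem 2.* A relabelling leaves the observed data unchanged. Conversely, suppose that the observed distributions agree. After the relabelling of Lemma 11, Lemma 13 gives $\tilde P=H^{-1}PH$. Therefore
$$\tilde U(s,t)=H(s)^{-1}U(s,t)H(t).$$

From any starting point $(x,a)$, the law of $L_1$ on $\{A_1=a,\,T>1\}$ has full support, because the noise is nondegenerate and the rates are bounded. The first identity in (6) thus forces $h_a(1,y)=h_a(0,x)$ for all $x,y$. Since $h_a=1$ outside $K$, we get $H(0)=H(1)=\mathrm{Id}$.

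The second identity in (6) now reads
$$U(0,t)\{H(t)\tilde\mu_j(t)-\mu_j(t)\}=0.$$
The function in braces has compact support, so backward uniqueness gives $H\tilde\mu_j=\mu_j$. Since $P\mathbf 1=-\sum_j\mu_j$, and likewise for $\tilde P$,
$$Ph=H\tilde P\mathbf 1=-\sum_jH\tilde\mu_j=P\mathbf 1.$$
Thus $h-\mathbf 1$ is a compactly supported solution with zero terminal value, and so it vanishes. Hence $\tilde P=P$ and $\tilde\mu=\mu$.

If the original noise matrices are equal, (9) shows that every $\Phi_t$ is the identity. If neither depends on $t$, they are equal, because $\Phi_0=\mathrm{id}$ is an isometry between the two metrics. ∎

*Proof of Theorem 4.* Well-posedness and backward uniqueness hold without a change of variables, and Lemma 7 is not needed. The form of the tail was used elsewhere only in Lemma 8.

In its place we use Theorem 5.1 of Escauriaza, Seregin and Šverák (2003). It implies that a bounded smooth vector function on the product of $[0,1]$ and a half-space vanishes if it is zero at $t=0$ and satisfies
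$$|\partial_tw+\Delta w|\le C(|w|+|\nabla w|).$$
After a linear change of variables, apply this in every half-space disjoint from $K$, reversing time for $P^*$. This gives the conclusion of Lemma 8, and the rest of the proof is unchanged. ∎

## Appendix F: Proof of Theorem 6

By Duhamel's formula, $U_\vartheta(0,1)f$ is smooth in $\vartheta$. Its derivative in a given direction is
$$\int_0^1U(0,t)D_tU(t,1)f\,dt,$$
where $D$ is now the corresponding derivative of $P$. This operator has first-order part $\operatorname{diag}(\delta_a\cdot\nabla)$ and satisfies $D\mathbf 1=0$. Choose $K$ large enough to contain the supports of the basis functions.

**The derivative is injective.** Suppose it vanishes for all $f$. Then $\int\langle v,Du\rangle\,dt=0$ for all global solutions of $Pu=0$ and $P^*v=0$. Two applications of Lemma 9(i) extend this to local solutions.

Use Lemma 12 with $\tilde P=P$ and $c=a$. The exponential in (10) equals one, so $\int_\gamma g_t(\delta_a,\cdot)=0$. By (T2), $\delta_a=\Sigma\nabla\phi_a$, with $\phi_a$ smooth and supported in $K$.

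Put $\Xi=\operatorname{diag}(\phi_a)$. Then $N=D-(P\Xi-\Xi P)$ has order zero and is supported in $K$. For local solutions with $u(1)=0$ and $v(0)=0$, integration by parts gives $\int\langle v,P\Xi u\rangle\,dt=0$. Hence $\int\langle v,Nu\rangle\,dt=0$, and the argument in Appendix C gives $N=0$.

For global solutions, we now have $0=\int\langle v,P\Xi u\rangle\,dt$, which says that $U(0,1)\Xi(1)=\Xi(0)U(0,1)$. As in Appendix E, this gives $\phi(1,\cdot)=0$. There are no exits, so $P\mathbf 1=0$ and $P\phi=D\mathbf 1=0$. Therefore $\phi=0$ and $D=0$. By linear independence, the direction is zero.

**Finitely many equations suffice.** Let $(f_k,f_k')$ enumerate the pairs from a countable subset of $C_c^\infty$ that is dense in the Schwartz space. Put
$$M_k(\vartheta)=E[f_k'(Z_0)\,\{U_\vartheta(0,1)f_k\}(Z_0)].$$
By full support and Theorem 2, the functions $M_k$ separate the points of $\Theta$. By the injectivity just proved, their gradients span $\mathbb R^q$ at every point.

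By compactness, finitely many $M_k$ have spanning gradients throughout $\Theta$. Taylor's formula shows that these separate all distinct pairs closer than some $\delta>0$. The pairs at distance at least $\delta$ form a compact set, so finitely many further $M_k$ separate those.

The mean of (4) is $M_k(\vartheta_0)-M_k(\vartheta)$. The resulting finite system therefore has the unique zero $\vartheta_0$ and a Jacobian of full column rank. Its summands are smooth in $\vartheta$, and they and their derivatives are bounded. Consistency and asymptotic normality follow from the theory of the generalized method of moments [Hansen (1982)]. ∎
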